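\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\jw}{j\omega}
\newcommand{\rlinf}{\mathcal{RL}_{\infty}}
\newcommand{\cop}{\mathbb{C}_+}
\newcommand{\sg}{\mathrm{SG}}
\newcommand{\gof}{P\,\#\,C}
\newcommand{\tbt}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Scaled Graph Dominance Theorem:\\ A Root-Locus Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the scaled graph dominance theorem of Chen, Chaffey and Sepulchre. The theorem concerns two square, proper, real-rational systems without imaginary-axis poles. Suppose that the scaled graph of one, shrunk by any factor in $(0,1]$, avoids the inverse scaled graph of the other at each frequency, including infinity. Then their feedback interconnection has as many unstable poles as the two systems together. Our proof follows the eigenvalues of one state matrix as the loop is closed, and rests on the observation that inverting a system preserves minimality. It needs no winding number, return-difference determinant or coprime factorization. It also dispenses with the original assumption that there is no unstable pole-zero cancellation.
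\end{abstract}

\section{Introduction}

The long-term behavior of a system is often governed by a few of its modes. Dominance theory \cite{Forni} counts these modes and asks how the count behaves under interconnection. For a multi-input multi-output (MIMO) linear time-invariant system without imaginary-axis poles, $p$-dominance means that exactly $p$ poles lie in the open right half-plane. Stability is the case $p=0$.

This paper is about why the count \emph{adds up} in a feedback loop whose components have separated scaled graphs. The mechanism is already visible in a scalar loop.

\begin{example}\label{ex:intro}
Let $P(s)=\frac{1}{s-1}$ and $C(s)=\frac{s-1}{2s+2}$, and connect $tP$ and $tC$ in positive feedback, where $0<t\leq 1$. The closed-loop poles are $1$ and $-1+t^2/2$. They start from the open-loop poles $\pm1$ and never reach the imaginary axis, so the loop is $1$-dominant at $t=1$. The unstable cancellation in $PC$ has no effect on this reasoning.
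\end{example}

Interconnection results for dominance began with dissipativity. Forni and Sepulchre \cite{Forni} showed that dominance is additive under compatible supply rates. Miranda-Villatoro, Forni and Sepulchre \cite{Miranda} gave a Nyquist criterion for the dominance of scalar loops. On the graphical side, Ryu, Hannah and Yin \cite{Ryu} introduced the scaled relative graph, and Chaffey, Forni and Sepulchre \cite{Chaffey} applied it to feedback stability. Chen, Chaffey and Sepulchre \cite{CCS} joined the two lines of work in their scaled graph (SG) dominance theorem \cite[Th.~2]{CCS}, which is our subject.

The proof in \cite{CCS} counts encirclements. It first reduces the closed loop to $(I-PC)^{-1}$, assuming that there is no unstable pole-zero cancellation, and then applies the argument principle to $\det(I-PC)$. Zhang, Yang, Ringh and Qiu \cite{Zhang} have since developed more general graphical stability tests, also based on a winding number. The classical counting formula recalled in \cite[Sec.~II-A]{Zhang} yields the shortest existing route to the theorem that we know.

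In this paper, we prove the full theorem without encirclements and without the cancellation assumption. We keep a \emph{minimal} realization of the closed loop while the loop gain is raised from zero to one. Separation keeps the closed-loop frequency response finite, so no eigenvalue of the state matrix can touch the imaginary axis.

The ingredients are classical. The family of state matrices is the multivariable root locus of MacFarlane and Postlethwaite \cite{MP}. The realization of an inverse system is standard; see Bart, Gohberg and Kaashoek \cite{BGK}. Meinsma \cite{Meinsma} replaced the argument principle by continuity of roots in proving the Routh--Hurwitz test, and Hara, Iwasaki and Hori \cite{Hara} used such continuity for robust instability of scalar loops. Our contribution is to combine these ideas into a shorter and more elementary proof of \cite[Th.~2]{CCS}.

Section~\ref{sec:poles} fixes the definitions and treats the inverse of a system. Section~\ref{sec:sg} recalls scaled graphs. Section~\ref{sec:main} states the theorem, identifies the role of cancellations and compares the proofs. Section~\ref{sec:conclusion} contains closing comments. The complete proof consists of Lemmas~\ref{lem:inverse} and~\ref{lem:separation} and the Appendix.

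\emph{Notation}: We write $\cop$ for the open right half-plane and $j\mathbb{R}$ for the imaginary axis. The set $\rlinf^{m\times m}$ consists of the proper real-rational $m\times m$ matrices whose entries have no pole on $j\mathbb{R}$. For $\omega=\pm\infty$, the symbol $G(\jw)$ means $G(\infty)$.

\section{Poles of MIMO Systems and Problem Formulation}\label{sec:poles}

\subsection{Definitions}

A \emph{realization} $(A,B,E,D)$ of a proper rational matrix $G$ is a representation
\[
G(s)=D+E(sI-A)^{-1}B.
\]
It is \emph{minimal} if the state matrix $A$ has the least possible size, denoted by $\deg G$. The \emph{poles} of $G$ are the eigenvalues of a minimal state matrix, counted with algebraic multiplicity. We use the two textbook facts that underlie this definition \cite[Ch.~6]{Kailath}, \cite[Ch.~3]{Zhou}.

\smallskip
\noindent(F1) A realization is minimal if and only if it is controllable and observable. Any two minimal realizations of $G$ are similar.

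\smallskip
\noindent(F2) A point of $\mathbb{C}$ is a pole of $G$ if and only if it is a pole of some entry of $G$.

\smallskip
The following notions are those of \cite[Defs.~1 and~2]{CCS}.

\begin{definition}
A system in $\rlinf^{m\times m}$ is \emph{$p$-dominant} if exactly $p$ of its poles lie in $\cop$.
\end{definition}

\begin{definition}
The positive feedback interconnection $\gof$ of $P,C\in\rlinf^{m\times m}$ is \emph{well-posed} if $I-P(\infty)C(\infty)$ is invertible. It is \emph{$p$-dominant} if, in addition,
\begin{equation}\label{eq:closed}
\tbt{I}{-C}{-P}{I}^{-1}
\end{equation}
is a $p$-dominant member of $\rlinf^{2m\times 2m}$.
\end{definition}

\subsection{Problem Formulation}

We regard the two open-loop components as one system,
\begin{equation}\label{eq:G}
G\coloneqq\tbt{0}{C}{P}{0}.
\end{equation}
This is $\mathrm{diag}(P,C)$ with its two outputs exchanged. A direct sum of controllable and observable realizations is again controllable and observable, since its Kalman matrices are block diagonal up to a permutation. By (F1), \emph{the poles of $G$ are those of $P$ together with those of $C$}, multiplicities included. The matrix \eqref{eq:closed} equals $(I-G)^{-1}$, so additivity of dominance amounts to the following.

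\begin{problem}\label{problem}
Deduce from scaled graph separation that $(I-G)^{-1}$ exists in $\rlinf^{2m\times 2m}$ and has the same dominance as $G$.
\end{problem}

The poles of an inverse are supplied by a well-known formula; see, e.g., \cite{BGK}.

\begin{lemma}\label{lem:inverse}
Let $(A,B,E,D)$ be a minimal realization of $F$, with $D$ invertible. Then $F^{-1}$ is proper and has the minimal state matrix $A-BD^{-1}E$.
\end{lemma}
\begin{proof}
Solving $\dot x=Ax+Bu$, $y=Ex+Du$ for $u$ gives
\[
\dot x=(A-BD^{-1}E)x+BD^{-1}y,\quad u=D^{-1}(y-Ex).
\]
This realizes $F^{-1}$, so $\deg F^{-1}\leq\deg F$. The same argument applied to $F^{-1}$ gives the reverse inequality. Hence the displayed realization is minimal.
\end{proof}

\section{Separation of Matrix Scaled Graphs}\label{sec:sg}

For nonzero $u,v\in\mathbb{C}^m$, record the gain and phase from $u$ to $v$ in the conjugate pair
\[
z_\pm(u,v)\coloneqq\frac{\|v\|_2}{\|u\|_2}
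\exp\left(\pm j\arccos\frac{\mathrm{Re}(u^*v)}{\|u\|_2\|v\|_2}\right).
\]
As in \cite{CCS}, the \emph{scaled graph} of $X\in\mathbb{C}^{m\times m}$ and the \emph{inverse scaled graph} of $Y\in\mathbb{C}^{m\times m}$ are
\begin{align*}
\sg(X)&\coloneqq\{z_\pm(u,Xu)\mid u\in\mathbb{C}^m,\ Xu\neq0\},\\
\sg^\dagger(Y)&\coloneqq\{z_\pm(Yv,v)\mid v\in\mathbb{C}^m,\ Yv\neq0\}.
\end{align*}
We need only one property of these sets. It is \cite[Th.~1]{CCS}, which we reprove by a condensed form of the same idea.

\begin{lemma}\label{lem:separation}
If $\sg(X)\cap\sg^\dagger(Y)=\emptyset$, then $I-XY$ is invertible.
\end{lemma}
\begin{proof}
Suppose that $XYv=v\neq0$ and put $u=Yv$. Then $Xu=v$ and $u\neq0$, so the point $z_+(u,Xu)=z_+(Yv,v)$ lies in both sets.
\end{proof}

\section{Main Results}\label{sec:main}

This section states the answer to Problem~\ref{problem}. We then show what the cancellation assumption of \cite{CCS} controls, and compare our proof with those based on encirclements.

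\subsection{The Dominance Theorem}

\begin{theorem}[SG dominance theorem]\label{thm:main}
Suppose that $P,C\in\rlinf^{m\times m}$ are $p_1$-dominant and $p_2$-dominant, respectively, and that
\begin{equation}\label{eq:sep}
\sg(\tau P(\jw))\cap\sg^\dagger(C(\jw))=\emptyset
\end{equation}
whenever $\omega\in[-\infty,\infty]$ and $\tau\in(0,1]$. Then $\gof$ is well-posed and $(p_1+p_2)$-dominant.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Theorem~\ref{thm:main} is \cite[Th.~2]{CCS} with the cancellation assumption deleted and no other change.

\begin{remark}
The proof uses the closed loops $(I-tG)^{-1}$. At $t=0$ this transfer matrix is $I$ and all its poles disappear. A related discontinuity, in the gap, obstructs the scaling of unbounded nonlinear systems \cite[Sec.~III-B]{CKS}. It is harmless here because we follow the state matrix, which is continuous at $t=0$ and retains the open-loop poles.
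\end{remark}

\subsection{The Role of Pole-Zero Cancellations}

In the terminology of \cite{CCS}, the loop in Theorem~\ref{thm:main} has \emph{no unstable pole-zero cancellation} if $PC$ has $p_1+p_2$ poles in the closed right half-plane. Under separation, this property decides whether the single block $(I-PC)^{-1}$ displays all the unstable poles of \eqref{eq:closed}.

\begin{corollary}\label{cor:block}
Under the hypotheses of Theorem~\ref{thm:main}, $(I-PC)^{-1}$ belongs to $\rlinf^{m\times m}$ and has the same dominance as $PC$. In particular, it is $(p_1+p_2)$-dominant if and only if there is no unstable pole-zero cancellation.
\end{corollary}
\begin{proof}
Steps~2 and~3 of the Appendix use only that $G$ is a square system in $\rlinf$ satisfying \eqref{eq:inv}. By Lemma~\ref{lem:separation} and \eqref{eq:sep} with $\tau=t$, the product $PC$ is such a system.
\end{proof}

\begin{example}
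Return to Example~\ref{ex:intro}. Every point of $\sg(\tau P(\jw))$ has modulus at most $1$, and every point of $\sg^\dagger(C(\jw))$ has modulus $2$. Thus \eqref{eq:sep} holds. Since $PC=\frac{1}{2s+2}$ is stable, \cite[Th.~2]{CCS} does not apply, whereas Theorem~\ref{thm:main} gives $1$-dominance. Indeed, \eqref{eq:closed} equals
\[
\frac{1}{2s+1}\tbt{2s+2}{s-1}{\frac{2s+2}{s-1}}{2s+2}.
\]
Its diagonal entries $(1-PC)^{-1}$ are stable, as Corollary~\ref{cor:block} predicts.
\end{example}

\subsection{Links to the Nyquist Approach}

All the proofs considered here begin with Lemma~\ref{lem:separation}. They differ in how they pass from invertibility on the imaginary axis to a count of poles.

The proof in \cite{CCS} takes four further steps. It transfers the count from \eqref{eq:closed} to $(I-PC)^{-1}$ by \cite[Lem.~2]{CCS}, whose proof is omitted there with a pointer to \cite[Th.~5.7]{Zhou}. It reads the change in the number of MIMO poles from the zeros and poles of the scalar $\det(I-PC)$. It converts this change into a winding number by the argument principle. Finally, it deforms the curve to show that the winding number is zero.

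The first step can be avoided by using the formula in \cite[Sec.~II-A]{Zhang}, which applies directly to \eqref{eq:closed}. That route therefore removes the cancellation assumption too. It requires coprime factorizations of $P$, $C$ and the closed loop, the description of poles by the determinants of their denominators, and the identity relating these to $\det(I-PC)$. The argument principle and the homotopy invariance of winding numbers are then still needed.

One could instead apply continuity of roots to the closed-loop characteristic polynomial. In its usual form, that argument has two separate tasks. A return-difference determinant identity keeps the roots off the axis, and a coprimeness or minimality argument shows that every root is a pole of \eqref{eq:closed}.

In our proof, Lemma~\ref{lem:inverse} does both tasks, because it is applied \emph{along the whole path} and not only at its end. For $t>0$ every eigenvalue is a pole, and a pole cannot lie where the transfer matrix is finite. Beyond (F1) and (F2), all that remains is continuity of eigenvalues. We obtain it from compactness, so the argument principle is not used indirectly either.

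\section{Conclusion}\label{sec:conclusion}

We derived the SG dominance theorem for systems in $\rlinf$ from the state-space formula for an inverse and continuity of eigenvalues. Scaled graph separation says that the root locus joining the open loop to the closed loop cannot meet the imaginary axis. Unstable cancellations do not affect the resulting count, although they hide poles from $(I-PC)^{-1}$.

\appendix

\emph{Proof of Theorem~\ref{thm:main}}:~
Let $(A,B,E,D)$ be a minimal realization of the system $G$ in \eqref{eq:G}. As noted there, $A$ has $p_1+p_2$ eigenvalues in $\cop$ and none on $j\mathbb{R}$.

\emph{Step 1: The loop equations are invertible.}
We claim that
\begin{equation}\label{eq:inv}
I-tG(\jw)\ \text{is invertible for}\ t\in(0,1],\ \omega\in[-\infty,\infty].
\end{equation}
A null vector $(u,v)$ satisfies $u=tC(\jw)v$ and $v=tP(\jw)u$, so $v=t^2P(\jw)C(\jw)v$. Lemma~\ref{lem:separation} and \eqref{eq:sep} with $\tau=t^2$ give $v=0$, and then $u=0$. The same lemma at $\tau=1$ and $\omega=\infty$ gives well-posedness.

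\emph{Step 2: The root locus avoids the axis.}
By \eqref{eq:inv} at $\omega=\infty$, the matrix
\[
A_t\coloneqq A+tB(I-tD)^{-1}E
\]
is defined and continuous for $t\in[0,1]$. For $t>0$, the realization $(A,B,-tE,I-tD)$ of $I-tG$ is minimal by (F1). By Lemma~\ref{lem:inverse}, $(I-tG)^{-1}$ is proper and its poles are exactly the eigenvalues of $A_t$. Its entries are finite on $j\mathbb{R}$ by \eqref{eq:inv}, so by (F2) no eigenvalue of $A_t$ lies on $j\mathbb{R}$. This is also true of $A_0=A$.

\emph{Step 3: The count is constant.}
If $t_k\to t$ in $[0,1]$, the eigenvalues of $A_{t_k}$ can be ordered so as to converge to those of $A_t$. Indeed, the lists of eigenvalues are bounded, and each limit point of these lists factors the characteristic polynomial of $A_t$. Since $A_t$ has no eigenvalue on $j\mathbb{R}$, the number of its eigenvalues in $\cop$ is locally constant in $t$, and hence constant on $[0,1]$. Comparing $t=1$ with $t=0$ shows that $(I-G)^{-1}$ belongs to $\rlinf$ and has the same dominance as $G$.

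Since $(I-G)^{-1}$ is \eqref{eq:closed}, the feedback system $\gof$ is $(p_1+p_2)$-dominant. \hspace*{\fill}~\QED

\end{document}
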